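# A Farey Staircase for the Optimal Rotation of a Logistic Resource with Periodic Renewal, in the Deterministic and Fast-Growth Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Kharroubi, Lim and Ly Vath, a logistic resource is renewed at equally spaced dates and can be harvested at any time for a fixed cost. We ask whether optimal harvests follow the renewal calendar. For deterministic growth, constant prices and any natural renewal $g_0>0$, we show that they do. The optimal long-run rotation, measured in renewal periods, is a step function of the fixed cost with rational values. Only finitely many of these values are neither integers nor reciprocals of integers. When renewing costs at least the net price of the quantity obtained, consecutive values are Farey neighbours, and the number of exceptional values is asymptotic to $3\lambda/(4g_0)$ as $g_0\to0$, where $\lambda$ is the carrying capacity. We also show that the staircase gives the harvesting rate of the stochastic model with delay, in the limit of fast growth and frequent renewal.

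**MSC Classification (2020):** 49N25, 93E20, 92D25, 37E40, 11B57.

## 1 Introduction

A basic quantity in the management of a forest or a fishery is the rotation, that is, the mean time between two harvests. With a fixed harvesting cost and time-homogeneous logistic growth, the best rotation varies continuously with the cost and takes every positive value. We refer to [3] for the classical theory, to [4] for deterministic impulse harvesting, and to [6, 9] for recent solutions for time-homogeneous diffusions. Several harvesting rules are compared under seasonal logistic growth in [11].

The model of Kharroubi, Lim and Ly Vath [8] involves two clocks. Harvesting times are free, while renewal, whether natural or ordered, takes place on a fixed calendar. That paper characterizes the value function as a viscosity solution and computes it numerically. Here we ask how the two clocks interact: which rotations can be optimal, and how many are there?

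We first remove the noise and freeze the prices. However small the natural renewal $g_0>0$ is, and whatever the renewing technology, a profitable resource then has a periodic optimal plan with harvests exactly on renewal dates. Apart from "once every $a$ periods" and "$b$ times per period", only finitely many rotations can be optimal.

When renewing costs at least the net price of the quantity obtained, as in the numerical example of [8], we describe these exceptional rotations. They are generated by taking mediants, their denominators obey a sharp asymptotic threshold, and their number is asymptotic to $3\lambda/(4g_0)$. This expression involves neither the growth rate nor the spacing of the dates.

We then return to the stochastic model and show that, when growth and renewal are fast, the harvesting rate is given by this staircase at the current prices. We make no claim of exact locking at a fixed level of noise per period.

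From a mathematical point of view, the harvesting times form a chain of Frenkel–Kontorova type. For smooth chains, Aubry–Mather theory provides minimizers with every rotation number [1, 2]. Renewal pulses create corners in the action, and this changes the answer. The closest work we know is that of Kao, Lee and Tzeng [7]. They solved exactly a harmonic chain in a piecewise parabolic potential with corners, and found ground states organized by a truncated Farey tree. The Farey phenomenon is therefore theirs in that model, whose equilibrium equations are piecewise linear.

Our equations are nonlinear and involve a state constraint and a second control. We replace explicit solution by an identity for the second variation of the logistic yield, valid for pulses of any size, and by a concavity argument which locates the threshold. The exchange of tails in Section 5.3 adapts the crossing lemma of [1], and the enumeration that follows it is in the spirit of [10].

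Section 2 presents the model and Section 3 states the results. Section 4 gives an algorithm for the steps. The proofs are collected in Section 5.

## 2 Problem formulation

### 2.1 The control problem

We recall the model of [8]. Let $B$ and $W$ be independent Brownian motions. Between interventions, the stock $R$, its price $P$ and the renewing cost $Q$ follow
$$dR=\eta R(\lambda-R)\,dt+\gamma R\,dB,\qquad dP=\mu P\,dt+\sigma P\,dW,\qquad dQ=\rho Q\,dt+\varsigma Q\,dW .$$
At each date $t_i=iT/n$, $1\le i\le n$, the manager orders $\xi_i\in[0,K]$ and pays $(Q_{t_i}+c_3)\xi_i$. Orders mature after a delay $\delta=mT/n$. The stock thus jumps by $g_0+g(\xi_{i-m})$ at $t_i$, with $\xi_i=0$ for $i\le0$. The function $g$ is nondecreasing and Lipschitz. **Throughout, we assume $g_0>0$ and $g(0)=0$.** The integer $m$ is nonnegative and the other constants are positive.

Harvesting a quantity $\zeta$ at a stopping time $\tau$ earns $(P_\tau-c_1)\zeta-c_2$. The final liquidation is a harvest at $T$. We write $G$ for the total gain and $\mathcal N_t$ for the number of harvests up to time $t$. An adapted strategy is admissible if $\mathcal N_T<\infty$, $R\ge0$ and $\mathbb E[G^-]<\infty$. The value is $V_n=\sup\mathbb E[G]$.

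### 2.2 The problem with frozen prices

Take $\gamma=0$ and constant prices $p>c_1$ and $q>0$. The delay plays no role in the long run, since orders can be placed in advance. Set $u=2R/\lambda-1$, multiply time by $\eta\lambda/2$, and count money in units of $\lambda(p-c_1)/2$. Then
$$u'=1-u^2,\qquad u\ge-1 .$$
The *dates* are the multiples of $h$, and $u$ receives a *pulse* $\alpha(\xi)$ at a date where an order $\xi$ matures. The fixed cost is $c$ and the unit cost of an order is $\kappa$, where
$$h=\frac{\eta\lambda T}{2n},\quad \alpha(\xi)=\frac{2(g_0+g(\xi))}{\lambda},\quad c=\frac{2c_2}{\lambda(p-c_1)},\quad \kappa=\frac{2(q+c_3)}{\lambda(p-c_1)}. \tag{2.1}$$
We write $\alpha=\alpha(0)=2g_0/\lambda$.

A *plan of type $(a,b)$* consists of harvesting times $0=\tau_0<\dots<\tau_b=ah$, orders $\xi_1,\dots,\xi_a$ indexed by their maturity, and levels $y_1,\dots,y_b\ge-1$. On the *cycle* $(\tau_{k-1},\tau_k)$, of length $L_k$, the trajectory $u$ starts from $y_k$. Let $u(\tau_k)$ be its value before the harvest, including the pulse at $\tau_k$ if there is one. The *profit* of the plan is
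$$\sum_{k=1}^b\big(u(\tau_k)-y_k\big)-\kappa\sum_{j=1}^a\xi_j-cb
=ah+\sum_{j=1}^a\big(\alpha(\xi_j)-\kappa\xi_j\big)-\int_0^{ah}u^2-cb. \tag{2.2}$$
Plans may be translated by multiples of $h$ and concatenated.

Let $\mathcal Y(a,b)$ be the supremum of the profit before fixed costs over plans of type $(a,b)$. The best profit per period is
$$\Pi(c)=\sup_{a,b\ge1}\frac{\mathcal Y(a,b)-cb}{a}.$$

**Definition 2.1.** A plan is *efficient* if its profit is maximal among plans with the same $a$. It is *optimal* if its profit is $a\Pi(c)$. It is a *block* if none of $\tau_1,\dots,\tau_{b-1}$ is a date.

Optimal plans are efficient. Cutting an efficient plan at the harvests which fall on dates produces efficient blocks. We did not require harvests to lower the stock, because this holds automatically.

**Proposition 2.1.** *Efficient plans exist for every $a$. Each of their cycles starts below $0$ and ends above $0$, so their periodic repetition is feasible.*

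The proof is given in Section 5.1.

## 3 Characterization of the optimal rotations

### 3.1 Locking

**Theorem 3.1.** *In the problem with frozen prices, there is a constant $N=N(h,\alpha)$ such that the following holds for all $g$, $K$ and $\kappa$.*

*(i) For every $c>0$, an efficient block satisfies $a=1$, or $b=1$, or $\max(a,b)\le N$.*

*(ii) The set $\{c>0:\Pi(c)>0\}$ is a nonempty bounded interval $(0,\bar c)$, and $\Pi=0$ on $[\bar c,\infty)$. For $c<\bar c$ there is an optimal block. The function $\Pi$ is convex, and it is piecewise affine with finitely many pieces on each compact subinterval of $(0,\bar c)$.*

The profit per period of a plan is affine in $c$, with slope $-b/a$, and lies below $\Pi$. Hence a plan which is optimal at an interior point of a piece is optimal on the whole closed piece, and its rotation $a/b$ equals
$$\omega(c):=-1/\Pi'(c).$$
We call the values of this nondecreasing function the *steps*. Fractions are written in lowest terms, and a step $a/b$ is *exceptional* if $a,b\ge2$. By Theorem 3.1, there are finitely many exceptional steps.

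### 3.2 Structure and number of the steps

We now use the following assumption.

**(H0)** $(p-c_1)g(\xi)\le(q+c_3)\xi$ for all $\xi\in[0,K]$.

It holds at all prices in the example of [8], where $g(\xi)=\xi$ and $Q=P$.

**Theorem 3.2.** *Under (H0), all orders can be taken equal to zero, so the steps depend only on $(h,\alpha)$. Moreover:*

*(i) Consecutive steps $a'/b'<a''/b''$ are Farey neighbours, that is, $a''b'-a'b''=1$. All positive integers and their reciprocals are steps.*

*(ii) An optimal block with zero orders satisfies $\gcd(a,b)=1$ and*
$$\lfloor ka/b\rfloor h<\tau_k<\lceil ka/b\rceil h,\qquad 0<k<b .$$

Our main result identifies the steps for small natural renewal. Put
$$Z(\omega)=\frac{\pi\sqrt h}{2\cosh(\omega h/2)} .$$

**Theorem 3.3.** *Assume (H0) and fix $h$.*

*(i) Suppose that $\alpha_i\to0$, that $a_i/b_i$ tends to an irrational $\omega>0$, and that $b_i\sqrt{\alpha_i}\to\chi\in[0,\infty]$. For large $i$, the fraction $a_i/b_i$ is a step for $\alpha_i$ if $\chi<Z(\omega)$, and it is not a step if $\chi>Z(\omega)$.*

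*(ii) As $\alpha\to0$,*
$$\#\{\text{exceptional steps}\}\sim\frac3{2\alpha}=\frac{3\lambda}{4g_0}.$$

### 3.3 The stochastic problem

Set $\bar\Pi(p,q,c_2)=\frac\lambda2(p-c_1)\Pi(c)$ for $p>c_1$, with $c$ and $\kappa$ given by (2.1), and $\bar\Pi=0$ otherwise. Write $\omega(p,q)$ for the corresponding step, with $1/\omega=0$ where $\bar\Pi=0$.

**Theorem 3.4.** *In the model of Section 2.1, let $n\to\infty$ with $\eta=2hn/(\lambda T)$, keeping $h$ and all other data fixed. Then*
$$\frac{V_n}{n}\longrightarrow\frac1T\,\mathbb E\int_0^T\bar\Pi(P_s,Q_s,c_2)\,ds .$$
*For all $c_2$ outside a countable set, every sequence of admissible strategies with $\mathbb E[G]=V_n-o(n)$ satisfies, for each $t\in[0,T]$,*
$$\frac{\mathcal N_t}{n}\longrightarrow\frac1T\int_0^t\frac{ds}{\omega(P_s,Q_s)}\quad\text{in probability.}$$
*No value of $c_2$ is excluded if (H0) holds almost surely along the path of $(P,Q)$.*

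## 4 Computation of the steps

Assume (H0). We shall often use the following fact [5]: a fraction strictly between Farey neighbours $a'/b'$ and $a''/b''$ has numerator at least $a'+a''$ and denominator at least $b'+b''$.

**Proposition 4.1.** *Let two steps $a'/b'<a''/b''$ be Farey neighbours. If*
$$\mathcal Y(a'+a'',b'+b'')>\mathcal Y(a',b')+\mathcal Y(a'',b''), \tag{4.1}$$
*then their mediant $(a'+a'')/(b'+b'')$ is a step. Otherwise they are consecutive, and the switch occurs at $c=a''\mathcal Y(a',b')-a'\mathcal Y(a'',b'')$.*

**Proof.** If they are consecutive, both types are optimal at the switching cost. This gives the formula for that cost and rules out (4.1).

Suppose they are not consecutive. Then the mediant is a step. Indeed, it would otherwise lie strictly between two consecutive steps, one of which has denominator at least $b'+b''$. Its own denominator would then exceed $b'+b''$, by Theorem 3.2. In the interior of its piece, the mediant is optimal and the two given types are not. This gives (4.1). ∎

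**Initialization step.** Start from the pairs $(\frac1{j+1},\frac1j)$ and $(j,j+1)$, for $1\le j\le N$.

**Refinement step.** Whenever a pair satisfies (4.1), insert its mediant and test the two new pairs.

The procedure terminates by Theorem 3.1 and finds every exceptional step. Each test is a finite-dimensional maximization of the explicit yields computed below. For example, $\mathcal Y(1,b)=\alpha+2b\tanh(h/2b)$.

## 5 Proof of the main results

### 5.1 The yield of a cycle

Fix a cycle $(s,t)$ of length $L$, and pulses $\alpha_j\ge\alpha$ at the dates $jh$. The cycle is *dated* if the open interval $(s,t)$ contains a date. Its *yield* is $u(t)-y$, where $y$ is the starting level.

The classical substitution $u=\psi'/\psi$ gives $\psi''=\psi$ between dates, and $\psi'$ jumps by $\alpha_j\psi$ at $jh$. Let $M$ be the matrix sending $(\psi,\psi')(s+)$ to $(\psi,\psi')(t-)$. It has positive entries and determinant one. Define
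$$x=\frac{M_{11}-1}{M_{12}},\qquad z=\frac{M_{22}-1}{M_{12}},\qquad \varepsilon=\frac{M_{21}}{M_{12}}-1,$$
and the constants
$$\beta=\frac{2\alpha e^{-2h}}{2+\alpha(1-e^{-2h})},\qquad L^*=2h+\log\frac{2}{\min(\alpha,1)} .$$
We call the cycle *regular* if $x<1$.

**Lemma 5.1.**

*(i) We have $x,z\ge\tanh(L/2)$, with equality for an undated cycle. If all pulses equal $\alpha$, then $x,z\le\tanh(L/2)+\alpha/(1-e^{-h})$.*

*(ii) The unique level maximizing the yield is $y=\max(-1,-x)$. The corresponding best trajectory changes sign once, from negative to positive. It satisfies $u(t-)\ge z$ and $\int_s^tu\ge0$, with equalities if the cycle is regular.*

*(iii) We have $\varepsilon\ge|x-z|$. For a dated cycle, $\varepsilon\ge\frac\beta2\coth L$.*

*(iv) If the cycle is regular, or if $u(t-)<1$, then $L\le2L^*$.*

**Proof.** (i) The solution with $\psi(s)=\psi(t)=1$ has $\psi'(s+)=-x$ and $\psi'(t-)=z$. It takes values in $[0,1]$ by the maximum principle. Multiplying its equation by $\sinh(t-\cdot)$ and integrating by parts gives
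$$x=\tanh\frac L2+\sum_{s<jh<t}\alpha_j\psi(jh)\frac{\sinh(t-jh)}{\sinh L}.$$
The last ratio is at most $e^{-(jh-s)}$. The argument for $z$ is symmetric.

(ii) Starting from $y\ge-1$, we have
$$u(t-)=\frac{M_{21}+M_{22}y}{M_{11}+M_{12}y},\qquad M_{11}+M_{12}y=\exp\int_s^tu .$$
The derivative of the yield is $(M_{11}+M_{12}y)^{-2}-1$, which is strictly decreasing. This gives the best level and the two inequalities. The best trajectory starts below $0$, ends above $0$, and can only cross $0$ upwards.

(iii) Let $u^\pm$ start from $\pm1$, so that $u^\pm\ge\pm1$. The numbers
$$d_\pm=(M_{11}\pm M_{12})\big(u^\pm(t-)\mp1\big)=M_{21}-M_{12}\pm(M_{22}-M_{11})$$
are nonnegative and equal $M_{12}\big(\varepsilon\pm(z-x)\big)$. Hence $\varepsilon\ge|x-z|$.

In a dated cycle, $u^+\ge1+\alpha$ just after the last date, and at most $h$ units of time remain. Solving the equation gives $u^+(t-)\ge1+\beta$. Thus $\varepsilon\ge d_+/(2M_{12})\ge\beta M_{11}/(2M_{12})$.

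Finally, $M_{11}/M_{12}\ge\coth L$. Otherwise the solution of $u'=1-u^2$ from $-M_{11}/M_{12}$ would stay finite on $[s,t]$, and so would the larger solution with pulses. But the corresponding $\psi$ vanishes at $t$.

(iv) Put $\bar\alpha=\min(\alpha,1)$. Within time $h$, a pulse lifts $u$ to at least $-1+\bar\alpha$. After a further time $\log(2/\bar\alpha)$ we have $u\ge1-\bar\alpha$, and the next pulse gives $u\ge1$. So $u\ge1$ from time $s+L^*$ on. This proves the second case. In the regular case, combine it with $u\ge-1$ and $\int_s^tu=0$. ∎

**Proof of Proposition 2.1.** After a full period without a pulse, any trajectory is at most $\coth h$. Best trajectories therefore satisfy
$$-1\le u\le\coth h+\alpha(K). \tag{5.1}$$
Along a maximizing sequence with best levels, $b$ is bounded by (2.2). Extract a subsequence along which the times and orders converge, as do the trajectories inside each nondegenerate limiting cycle. Drop the degenerate cycles. By (2.2) and bounded convergence, the resulting plan is efficient. The signs follow from Lemma 5.1(ii). ∎

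The best yield of a regular cycle is $Y(s,t)=x+z$, plus the pulse at $t$ if $t$ is a date. The next identity shows that a dated regular cycle has a strictly convex yield under small translations which cross no date.

**Lemma 5.2.** *Move $(s,t)$ in a direction $(v,v')$, keeping fixed any endpoint which is a date. Put $\bar v=(xv+zv')/(x+z)$ and $\Delta=v-v'$. Then*
$$\tfrac12D^2Y=\frac{(xv+zv')^2}{M_{12}}-x(1-x^2)v^2-z(1-z^2)v'^2, \tag{5.2}$$
*and equivalently*
$$\tfrac12D^2Y=(x+z)\big(\varepsilon+(x-z)^2\big)\bar v^2+2xz(x-z)\bar v\Delta-\frac{xz(1-xz)}{x+z}\Delta^2 . \tag{5.3}$$

**Proof.** With $S=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, we have $\partial_tM=SM$ and $\partial_sM=-MS$. Using $\det M=1$, we find
$$x_s=x^2-1+\frac x{M_{12}},\quad x_t=\frac z{M_{12}},\quad z_s=-\frac x{M_{12}},\quad z_t=1-z^2-\frac z{M_{12}} .$$
So $Y_s=x^2-1$ and $Y_t=1-z^2$, and a second differentiation gives (5.2). The relation $\det M=1$ also reads $1/M_{12}=(1+\varepsilon-xz)/(x+z)$. Substituting this, together with $v=\bar v+\frac{z\Delta}{x+z}$ and $v'=\bar v-\frac{x\Delta}{x+z}$, gives (5.3). ∎

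The state constraint can bind only at dates.

**Lemma 5.3.** *In an efficient plan, suppose that $\tau_k$ is not a date. Then the following cycle is regular, and*
$$F_k:=u(\tau_k-)=-y_{k+1}\in(0,1).$$

**Proof.** Suppose $y_{k+1}=-1$. By Lemma 5.1(i), the following cycle contains the next date $d$, and $u=-1$ until $d$. A small displacement of $\tau_k$, with levels fixed, changes the profit at rate $1-u(\tau_k-)^2$. Hence $u(\tau_k-)=1$.

We can therefore postpone this harvest to $d$, leaving the level $-1$ plus the pulse at $d$, without changing the profit. The new plan is efficient and its level at $d$ exceeds $-1$, so $\int_d^{\tau_{k+1}}u=0$. In the original plan this gives $\int_{\tau_k}^{\tau_{k+1}}u<0$, contradicting Lemma 5.1(ii).

Thus the following cycle is regular. The first-order condition in $\tau_k$ is then $u(\tau_k-)^2=y_{k+1}^2$, and the signs are known. ∎

### 5.2 Locking

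Consider an efficient block with $b\ge2$. Call the cycles $2,\dots,b-1$ *inner*. Put $f_k=\min(F_{k-1},F_k)$, with the convention $F_0=F_1$ and $F_b=F_{b-1}$. For an inner cycle, put $w_k=(x_k+z_k)\varepsilon_k\ge0$.

**Lemma 5.4.** *For every $(v_0,\dots,v_b)$ with $v_0=v_b=0$,*
$$\sum_{k=2}^{b-1}w_k\bar v_k^2\le8\sum_{k=1}^bf_k(1-f_k)(v_k-v_{k-1})^2, \tag{5.4}$$
*where $\bar v_k$ is the weighted mean of $v_{k-1}$ and $v_k$ from Lemma 5.2. For a dated inner cycle,*
$$w_k\ge\frac\beta2\max\Big(1,\frac\alpha{L_k}\Big). \tag{5.5}$$

**Proof.** Move the times in the direction $v$. Keep the orders and $y_1$ fixed, and use the best levels on the other cycles, which are regular. The second derivative of the profit must be nonpositive.

We bound half of this derivative from below. The first cycle contributes $-F_1(1-F_1^2)v_1^2$. By (5.2), the last contributes at least $-F_{b-1}(1-F_{b-1}^2)v_{b-1}^2$. On an inner cycle, $x,z\in(0,1)$ and
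$$2xz|x-z||\bar v\Delta|\le|x-z|\Big(\frac{x+z}2\bar v^2+\frac{2x^2z^2}{x+z}\Delta^2\Big).$$
We also have $|x-z|\le\varepsilon$, $\;xz/(x+z)\le f_k$ and $1-xz+2|x-z|\le4(1-f_k)$. So (5.3) is at least $\frac12w_k\bar v_k^2-4f_k(1-f_k)\Delta^2$. Summing gives (5.4).

For (5.5), use Lemma 5.1(iii) with two lower bounds on $x+z$. First, $x+z\ge2\tanh(L/2)\ge\tanh L$. Second, $x+z\ge\alpha$, because $u$ increases from $-x$ to $z<1$ and receives a pulse. ∎

**Proof of Theorem 3.1.** (i) Let $a,b\ge2$, so that some cycle is dated. If the inner cycle $k$ is dated, take $v_{k-1}=v_k=1$ and $v=0$ elsewhere. Then (5.4) gives $w_k\le4$, and so $L_k\ge\alpha\beta/8$. A dated first or last cycle is longer than $h$. Thus every dated cycle has length at least $L_-:=\min(h,\alpha\beta/8)$.

By Lemmas 5.1 and 5.3, an undated cycle is at least as long as each of its neighbours. Hence all cycles have length at least $L_-$. Among any $\lceil h/L_-\rceil$ consecutive inner cycles, one is therefore dated.

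Now take $v_k=\min(k,b-k)$ in (5.4), and keep only the cycles in the middle half. We obtain
$$\frac\beta2\Big(\frac b4\Big)^2\Big\lfloor\frac{b/2-2}{\lceil h/L_-\rceil}\Big\rfloor\le2b .$$
This bounds $b$ in terms of $h$ and $\alpha$. Lemma 5.1(iv) gives $ah\le2L^*b$, which bounds $a$.

(ii) The function $\Pi$ is convex and nonincreasing. It is nonnegative, as plans of type $(a,1)$ with zero orders and large $a$ show. It is positive for small $c$, and it vanishes for large $c$ by (5.1).

By Proposition 2.1, $\Pi$ is the supremum of the profit per period over efficient blocks. This quantity is at most $h+\alpha(K)-cb$ for type $(1,b)$, and at most a constant over $a$ for type $(a,1)$. By (i), only finitely many types matter on a compact subinterval of $(0,\bar c)$. The remaining claims follow. ∎

### 5.3 Farey structure

We prove Theorem 3.2 in four steps.

**Step 1: orders.** By the envelope theorem, the derivative of the best yield with respect to $\alpha_j$ is $\exp(-2\int_{jh}^tu)$. It is at most $1$ by Lemma 5.1(ii). Since (H0) reads $\alpha(\xi)-\alpha\le\kappa\xi$, cancelling all orders and readjusting the levels cannot lower the profit. From now on all orders are zero.

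Let $H(s,t)$ be the minimum of $\int_s^tu^2$ over starting levels. It is attained only by the best trajectory.

**Step 2: exchanging tails.** Fix $c$ and two optimal plans, each translated by an arbitrary multiple of $h$. Every plan has profit at most $a\Pi(c)$. So if we recombine the two plans into two others of the same total length, the total profit cannot increase. If it is unchanged, both new plans are optimal.

*(a) Their cycles are never strictly nested.* Suppose they have cycles $(s,t)$ and $(s',t')$ with $s<s'<t'<t$, and with best trajectories $u$ and $\tilde u$. We claim that
$$H(s,t')+H(s',t)<H(s,t)+H(s',t'). \tag{5.6}$$
The two trajectories are ordered on $(s',t')$, which leaves three cases.

- If $\tilde u>u$, extend $\tilde u$ backwards. Then $u<\tilde u<0$ on $(s,s')$. Using $\tilde u$ on $(s,t')$ and $u$ on $(s',t)$ gives (5.6).
- If $\tilde u<u$, extend $\tilde u$ forwards. Then $0<\tilde u<u$ on $(t',t)$. Use $u$ on $(s,t')$ and $\tilde u$ on $(s',t)$.
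- If they coincide, using $u$ on both intervals gives the weak inequality. We have $u(s'+)>-1$, by the pulse if $s'$ is a date and by Lemma 5.3 otherwise. Hence $\int_{s'}^{t'}u=0<\int_{s'}^tu$. So $u$ is not best on $(s',t)$, and the inequality is strict.

By (2.2) and (5.6), exchanging the tails of the plans increases the total profit. This is a contradiction.

*(b) Two optimal blocks sharing a harvesting time $\tau$ which is not a date coincide.* Exchanging tails at $\tau$ gives optimal plans. By Lemma 5.3, both blocks then have the same values $F$ before $\tau$ and $-F$ after it. In both, the next harvest is the unique $t>\tau$ with $\int_\tau^tu=0$.

Suppose the preceding harvests are $s<s'$. The trajectories agree on $(s',\tau)$. As in (a), $u(s'+)>-1$ and $\int_{s'}^\tau u=0$. Since $u<0$ on $(s,s')$, we get $\int_s^\tau u<0$, contradicting Lemma 5.1(ii). So the preceding harvests also agree, and we iterate in both directions.

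**Step 3: enumeration.** Take $r=1$ optimal block, or $r=2$ optimal blocks with different ratios $a/b$. Let $(\bar a,\bar b)$ be the sum of their types. List the cycles of all their translates in lexicographic order as $(s_i,\hat s_i)_{i\in\mathbb Z}$, with $s_0=\dots=s_{r-1}=0$. Then $s_{i+\bar b}=s_i+h$.

Each date starts exactly $r$ cycles and ends exactly $r$. By (b), any other time starts at most one cycle, and it ends as many as it starts. By (a), the sequence $(\hat s_i)$ is nondecreasing, so it is a shift of $(s_i)$. Summing the lengths of $\bar b$ consecutive cycles identifies the shift:
$$\hat s_i=s_{i+\bar a}.$$
The block beginning with cycle $i\in\{0,\dots,r-1\}$ therefore has times $s_{i+k\bar a}$, until it reaches a date.

For $r=1$, the time $\tau_k=s_{ka}$ is not a date for $0<k<b$, so $b$ does not divide $ka$. As $s_{jb}=jh$, this proves (ii).

For $r=2$, let $(a_i,b_i)$ be the type of the block beginning with cycle $i$. Since $s_{b_0\bar a}=a_0h$, we have
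$$b_0a_1-a_0b_1=b_0\bar a-a_0\bar b\in\{0,1\}.$$
The ratios differ, so this number is $1$. It follows that $b_0\bar a=a_0\bar b+1$ and $b_1\bar a+1=a_1\bar b$. The two concatenations of the blocks thus have times
$$\tau^0_k=s_{k\bar a},\qquad\tau^1_k=s_{k\bar a+1},\qquad0\le k\le\bar b .$$
Since $\gcd(\bar a,\bar b)=1$, we also obtain a fact needed later:
$$\tau_k^0<\tau_k^1\ \text{ and }\ (\tau_k^0,\tau_k^1)\text{ contains no date},\qquad0<k<\bar b. \tag{5.7}$$
The blocks of two consecutive steps are both optimal at the switching cost. Hence consecutive steps are Farey neighbours.

**Step 4: both ends of the staircase are infinite.** Plans of type $(1,b)$ and (2.2) show that $\Pi(0+)=h+\alpha$. If there were a first piece, its block would satisfy $\int u^2=0$, which is impossible.

If there were a last piece, its block would have zero profit at $\bar c$. Prolong its last cycle $(s,t)$ by $h$. As the starting level is negative, $u(s+h)>u(s+)$, and so $u(t+h)>u(t)$ by periodicity and comparison. The profit becomes positive, contradicting $\Pi(\bar c)=0$.

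By Theorem 3.1, the steps therefore accumulate at $0$ and at $\infty$. No fraction with numerator or denominator $1$ lies strictly between Farey neighbours, so every such fraction is a step. ∎

### 5.4 Number of steps

In this section orders are zero and $\alpha$ is small. The constants $C$ depend only on $h$. Note that $\beta\ge\alpha/C$.

**Lemma 5.5.** *Consider an efficient block with $a,b\ge2$. Let $\omega=a/b$, and let $F^+$ and $F^-$ be the largest and smallest of the $F_k$. Then*
$$\omega\le C\log(1/\alpha),\qquad F^+-F^-\le C\sqrt\alpha,\qquad b\le C\big(1+\alpha^{-1/2}e^{-\omega h/2}\big).$$

**Proof.** The first bound follows from Lemma 5.1(iv).

Let $J$ be the number of dated inner cycles, and let $j(k)$ count those of index at most $k$. Let $\Gamma^+$ and $\Gamma^-$ be the largest and smallest values of $F_k(1-F_k)$. Take $v_k=\min(j(k),J-j(k))$ in (5.4). If $J\ge3$, this gives $\alpha J^3\le C\Gamma^+J$. In all cases,
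$$J\le C\big(1+\sqrt{\Gamma^+/\alpha}\big).$$
By Lemma 5.1(i), $F_k$ changes only across dated cycles, and then by at most $C\alpha$. Hence
$$\Gamma^+-\Gamma^-\le F^+-F^-\le C\alpha J\le C\big(\alpha+\sqrt{\alpha\Gamma^+}\big).$$
This proves the second bound, and also $\Gamma^+\le2\Gamma^-+C\alpha$.

*Case 1: $\omega\ge3$.* The longest cycle gives $F^+\ge\tanh(\omega h/2)$. So $F^->\tanh(h/2)$, every cycle is dated, and $b=J+2$. Since $\Gamma^-\le1-F^+\le2e^{-\omega h}$, the third bound follows.

*Case 2: $\omega<3$.* The shortest cycle is regular, and it gives $F^-\le\tanh(3h/2)+C\alpha$. Thus $F^+\le\tanh(2h)$. All cycles then have $L_k\le\min(4h,CF^+)$ and are regular. We claim that
$$a\le CF^+/\sqrt\alpha. \tag{5.8}$$
Take $v_k=\min(\tau_k,ah-\tau_k)$. The right side of (5.4) is at most $8F^+\sum L_k^2\le C(F^+)^2a$. The left side is at least $\alpha a^3/C$ in each of the following situations.

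- If $a\ge40$, the dates in $[ah/4,3ah/4]$ occupy at least $a/C$ inner cycles, on which $\bar v_k\ge ah/8$.
- If $F^+<\tanh(h/4)$, all cycles are shorter than $h/2$. Each date $jh$ with $0<j<a$ then has its own inner cycle, on which $\bar v_k\ge(\min(j,a-j)-\frac12)h$.

In the remaining situation, (5.8) is trivial.

From (5.8) we get $F^+\ge\sqrt\alpha/C$ and $F^+-F^-\le C\alpha a\le C\sqrt\alpha F^+$. Hence $L_k\ge2(F^--C\alpha)\ge F^+$ for all $k$, and $b\le ah/F^+\le C/\sqrt\alpha$. ∎

We record a consequence. If $\alpha\to0$ and the ratios $a/b$ of efficient blocks tend to an irrational $\omega$, then
$$\max_k|L_k-\omega h|\to0. \tag{5.9}$$
Indeed, the shortest cycle keeps $F^-$, and hence $F^+$, away from $1$. All cycles are then bounded and regular, and $\tanh(L_k/2)=F^++o(1)$ uniformly in $k$. Their mean length is $ah/b$.

**Lemma 5.6.** *Consider a sequence of blocks with best levels, not necessarily efficient. Assume that $\alpha\to0$, $b\to\infty$, $b\sqrt\alpha\to\chi<\infty$, and that (5.9) holds with $\omega$ irrational. The Hessian of the profit in $(\tau_1,\dots,\tau_{b-1})$ is eventually negative definite if $\chi<Z(\omega)$. It eventually has a positive eigenvalue if $\chi>Z(\omega)$.*

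**Proof.** Put $L=\omega h$ and $F=\tanh(L/2)$. Uniformly in $k$, we have $x_k,z_k\to F$ and $x_k-z_k=O(\alpha)$. In particular, all cycles are eventually regular. Expanding $M$ to first order in the pulses gives
$$\varepsilon_k=\alpha e_k+O(\alpha^2),\qquad e_k=\sum_{\tau_{k-1}<jh<\tau_k}\frac{\cosh(\tau_{k-1}+\tau_k-2jh)}{\sinh L_k}.$$

Fix $0\le\theta_1<\theta_2\le1$. By (5.9), any limit of the empirical laws of $\tau_{k-1}$ modulo $h$, over $\theta_1b<k\le\theta_2b$, is invariant under rotation by $L$. Since $\omega$ is irrational, that limit is uniform. As a function of this phase and of $L_k$, the quantity $e_k$ is bounded, and it is continuous at almost every point of the limiting law. Its mean under that law is
$$\frac1{h\sinh L}\int_0^L\cosh(L-2r)\,dr=\frac1h .$$
So the measures giving mass $e_k/b$ to the point $k/b$ converge weakly to $h^{-1}$ times Lebesgue measure on $[0,1]$.

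Let $\varphi\in H_0^1(0,1)$ interpolate linearly the values $\varphi(k/b)=v_k$. Sum (5.3) over the cycles and multiply by $b$. The cross terms are bounded by $C\alpha b\int\varphi'^2$. The unit ball of $H^1_0$ is relatively compact in $C[0,1]$, so the weak convergence above is uniform on the functions $\varphi^2$ with $\varphi$ in that ball. Therefore, uniformly in $v$,
$$\frac b2D^2(\text{profit})[v,v]=\frac{2F\chi^2}{h}\int_0^1\varphi^2-\Big(\frac{F(1-F^2)}2+o(1)\Big)\int_0^1\varphi'^2 .$$
We have $\int\varphi'^2\ge\pi^2\int\varphi^2$, with asymptotic equality for $v_k=\sin(\pi k/b)$. The threshold is thus $\chi^2=\pi^2h(1-F^2)/4=Z(\omega)^2$. ∎

**Proof of Theorem 3.3.** (i) Suppose that $a_i/b_i$ is a step along a subsequence. By Theorem 3.2, there is an optimal block of type $(a_i,b_i)$. Lemma 5.5 gives $\chi<\infty$ and (5.9). The Hessian is nonpositive, so $\chi\le Z(\omega)$ by Lemma 5.6.

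Now suppose that $\chi<Z(\omega)$ and that $a_i/b_i$ is not a step along a subsequence. It lies strictly between consecutive steps $a'/b'$ and $a''/b''$, so $b'+b''\le b_i$. After a further extraction, one of two cases holds.

*Case 1: the two neighbours do not depend on $i$.* By Lemma 5.1, $\mathcal Y(a,b)\to2b\tanh(ah/2b)$ for each fixed type. The strict concavity of $\tanh$ on $(0,\infty)$ then gives (4.1) for large $i$. This is impossible for consecutive steps.

*Case 2: $b'b''\to\infty$.* The neighbours differ by $1/(b'b'')$, so both tend to $\omega$ and their blocks satisfy (5.9). At the switching cost, both concatenations $\tau^0$ and $\tau^1$ are optimal. By (5.7), each point of the open segment joining them is a block. These blocks satisfy (5.9) uniformly, and $\limsup(b'+b'')\sqrt{\alpha_i}<Z(\omega)$. By Lemma 5.6, the profit is strictly concave on the open segment for large $i$.

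The profit is also continuous at the ends of the segment. Indeed, when a harvest crosses a date, the formulas for $x$ and $z$ show that the pulse $\alpha$ passes from one yield to the next. The midpoint therefore earns more than the optimal plans, a contradiction.

(ii) Let $\nu_\alpha$ give mass $\alpha$ to each exceptional step. By Möbius inversion, the number of reduced fractions in a bounded interval $I$ with denominator at most $X$ is $3|I|X^2/\pi^2+o(X^2)$ (compare [5, Theorem 330]).

Lemma 5.5 gives $\limsup\nu_\alpha(I)\le C|I|$. It also gives $\nu_\alpha([j,j+1])\le C(\alpha+e^{-jh})$, and shows that $\nu_\alpha$ vanishes beyond $C\log(1/\alpha)$. So these measures are bounded and tight as $\alpha\to0$, and every weak limit has a density.

Fix an irrational $\omega$ and $e\in(0,Z(\omega))$. By (i), there is a neighbourhood of $\omega$ in which, for small $\alpha$, all fractions with $b\sqrt\alpha\le Z(\omega)-e$ are steps and none with $b\sqrt\alpha\ge Z(\omega)+e$ is a step. The density is therefore $3Z^2/\pi^2$ almost everywhere. We conclude that
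$$\alpha\,\#\{\text{exceptional steps}\}\longrightarrow\int_0^\infty\frac{3h\,d\omega}{4\cosh^2(\omega h/2)}=\frac32 .\qquad∎$$

### 5.5 Passage to the stochastic problem

We prove Theorem 3.4, in the original units. Constants may now depend on all fixed data, but not on $a$ or $n$.

**Comparison on a window.** Fix an integer $a$ and use the windows $(s_\ell,s_{\ell+1}]$, where $s_\ell=\ell aT/n$. The last window is completed without intervention. On a window, put
$$E_s=\exp\big(\gamma(B_s-B_{s_\ell})-\tfrac{\gamma^2}2(s-s_\ell)\big),\qquad D_\ell=\sup_s|\log E_s| .$$
Let $R^0$ be the noiseless stock with the same initial value and pulses as $R$, harvested at the same times and in the same proportions.

Between interventions, $\tilde R=R/E$ solves $\tilde R'=\eta\tilde R(\lambda-E\tilde R)$, and its pulses are divided by $E$. The functions $e^{-D_\ell}R^0$ and $e^{D_\ell}R^0$ are a subsolution and a supersolution. Hence
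$$e^{-2D_\ell}R^0\le R\le e^{2D_\ell}R^0,$$
and the same bounds hold for each harvested quantity.

The total noiseless harvest in the window is at most $R_{s_\ell}+Ca$. As in (5.1), we also have $R_{s_{\ell+1}}\le Ce^{2D_\ell}$. Charge each order to the window where it matures, and let $(p_\ell,q_\ell)$ be the prices at time $(s_\ell-\delta)^+$. The actual gain of the window then differs from the noiseless gain at prices $(p_\ell,q_\ell)$ by at most
$$\epsilon_\ell=(R_{s_\ell}+Ca)\Big(e^{2D_\ell}\sup_s|P_s-p_\ell|+(p_\ell+c_1)(e^{2D_\ell}-1)\Big)+aK\sup_s|Q_s-q_\ell| ,$$
where the suprema run over $[(s_\ell-\delta)^+,s_{\ell+1}]$. For fixed $a$, we have $\max_\ell\mathbb E[\epsilon_\ell]\to0$, uniformly over strategies.

**Upper bound.** Adding a final harvest turns the noiseless history of a window into a plan. With any fixed cost $c'\in[c_2/2,2c_2]$, the noiseless gain is thus at most
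$$a\bar\Pi(p_\ell,q_\ell,c')+p_\ell R_{s_\ell}+2c_2 .$$
The function $\bar\Pi$ is continuous, being convex for $p>c_1$ and bounded by $C(p-c_1)^+$. For $|\theta|\le c_2/2$, define
$$I(\theta)=\frac1T\int_0^T\bar\Pi\big(P_s,Q_s,c_2+\theta\mathbf 1_{s\le t}\big)\,ds .$$
Sum over the windows and divide by $n$. Harvests at time $0$ and the window containing $t$ add $o(1)$ to the upper bound, and the boundary terms add $O(1/a)$ in mean. Letting $n\to\infty$ and then $a\to\infty$ gives, uniformly over strategies,
$$\mathbb E\Big[\Big(\frac{G-\theta\mathcal N_t}n-I(\theta)\Big)^+\Big]\longrightarrow0. \tag{5.10}$$

**Lower bound.** Let $U_a(p,q)\in[0,Cpa]$ be the best noiseless gain over $a$ periods from zero stock, at frozen prices. If $\bar\Pi>0$, the manager can wait a bounded number of periods until $u\ge1$, and then repeat an optimal block. So $\liminf_aU_a/a\ge\bar\Pi$.

The function $U_a$ is a finite-valued supremum of affine functions of $(p,q)$. It is therefore continuous, and a countable family of strategies gives the same supremum. We can thus choose measurably a strategy earning at least $U_a(p,q)-1$, with no intervention when $p\le c_1$.

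For each complete window with $s_\ell\ge\delta$, make this choice at time $s_\ell-\delta$, and apply its orders and harvesting proportions. A larger initial stock only increases the noiseless harvests. The gain of the window is therefore at least $U_a(p_\ell,q_\ell)-1-\epsilon_\ell$, and the resulting strategy is admissible. Let $n\to\infty$ and then $a\to\infty$, using Fatou's lemma. Together with (5.10), this gives $V_n/n\to\mathbb E[I(0)]$.

**Harvesting rate.** If $\mathbb E[G]=V_n-o(n)$, then (5.10) with $\theta=0$ gives $G/n\to I(0)$ in $L^1$. For $\theta>0$, applying (5.10) with $\pm\theta$ yields
$$\frac{I(0)-I(\theta)}\theta-o(1)\le\frac{\mathcal N_t}n\le\frac{I(-\theta)-I(0)}\theta+o(1),$$
with errors tending to zero in $L^1$. As $\theta\downarrow0$, both quotients tend to the announced limit, provided that $\bar\Pi(P_s,Q_s,\cdot)$ is differentiable at $c_2$ almost everywhere for $ds\otimes d\mathbb P$.

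This condition holds whenever the convex function $c_2\mapsto\mathbb E[I(0)]$ is differentiable, hence outside a countable set. Under (H0), the function $\Pi$ does not depend on $q$ and has countably many corners. Since $P_s$ has a density for $s>0$, the condition then holds for every $c_2$. ∎

## References

[1] S. Aubry and P. Y. Le Daeron, The discrete Frenkel–Kontorova model and its extensions I, *Physica D* 8 (1983).

[2] V. Bangert, Mather sets for twist maps and geodesics on tori, *Dynamics Reported* 1 (1988).

[3] C. W. Clark, *Mathematical Bioeconomics*, 2nd ed., Wiley, 1990.

[4] K. Erdlenbruch, A. Jean-Marie, M. Moreaux and M. Tidball, Optimality of impulse harvesting policies, *Economic Theory* 52 (2013).

[5] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, Oxford University Press, Chapters III and XVIII.

[6] K. L. Helmes, R. H. Stockbridge and C. Zhu, Long-term average impulse and singular control of a growth model with two revenue sources, arXiv:2601.09646.

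[7] H.-C. Kao, S.-C. Lee and W.-J. Tzeng, Farey tree and the Frenkel–Kontorova model, arXiv:solv-int/9604001.

[8] I. Kharroubi, T. Lim and V. Ly Vath, Optimal exploitation of a resource with stochastic population dynamics and delayed renewal, arXiv:1807.04160.

[9] Z. Liu and M. Zervos, The solution to an impulse control problem motivated by optimal harvesting, arXiv:2403.17875.

[10] N. B. Slater, Gaps and steps for the sequence $n\theta$ mod 1, *Proc. Cambridge Philos. Soc.* 63 (1967).

[11] C. Xu, M. S. Boyce and D. J. Daley, Harvesting in seasonal environments, *J. Math. Biol.* 50 (2005).
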